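# Holding Period over Maturity: The Worst-Case Cost Exponent for Estimating Value-at-Risk with Gaussian Risk Factors

Claude

*Autonomous unpublished manuscript*

This paper determines the exponent in the number of portfolio evaluations needed to estimate a small loss probability $p$. The risk factors are Brownian motions with constant coefficients, and there may be any number of them. The portfolio has an arbitrary European payoff at a date $T$ beyond the holding period $\Delta t$. No quadratic approximation, smoothness, or convexity is assumed. We allow a fixed relative error in the probability, and an error in the loss threshold equal to a fixed fraction of a high-order norm of the payoff. As $p\to0$, the worst-case number of evaluations is then $p^{-\Delta t/T+o(1)}$. The upper bound uses only payoffs at maturity. The lower bound also applies to methods that may request exact prices and sensitivities at any date. The same exponent holds for value-at-risk and expected shortfall. Only evaluations of the portfolio are counted; the auxiliary computation is not efficient.

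(*Value-at-Risk*; *Monte Carlo*; *Rare Event*; *Stratified Sampling*; *Splitting*; *Query Complexity*)

## 1. Introduction

The value-at-risk (VAR) of a portfolio is the level that its loss $L$ over a holding period $\Delta t$ exceeds with a small probability $p$. Standard Monte Carlo needs on the order of $1/p$ scenarios to locate this level, and the portfolio must be evaluated in each one.

Glasserman, Heidelberger, and Shahabuddin (2000), henceforth GHS, treated these evaluations as the dominant cost. They used a cheap proxy, the delta-gamma quadratic, to direct importance sampling and stratification. When the loss equals the proxy, their importance sampling is asymptotically optimal, so $p^{-o(1)}$ runs suffice. In that case, however, the loss distribution can be computed without simulation. For actual option portfolios their evidence is mainly experimental, and one of their test portfolios shows no gain. This leaves a basic question: how much can be saved, with a guarantee, when the loss is that of a real derivative portfolio?

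Their experiments contain a clue. With $\Delta t=0.04$ years, shortening the maturity of one portfolio from 0.5 to 0.1 years lowers the variance ratio of their stratified method from 270 to 70. They also list the size of $\Delta t$ relative to maturity among the difficulties of the case that fails. We show that

$$\tau=\Delta t/T$$

is exactly the worst-case cost exponent. For European payoffs on Gaussian factors, and with the fixed tolerances specified in §2, $p^{-\tau-o(1)}$ evaluations suffice in every dimension, and $p^{-\tau+o(1)}$ are necessary. Digital payoffs and books with zero delta and gamma are covered. The lower bound shows that no choice of sensitivities can make a method asymptotically optimal uniformly over such portfolios.

Later work has mostly followed two lines. The first designs importance sampling from known structure of the rare set. Examples are the heavy-tailed extension of Glasserman et al. (2002) and the second-order methods of Li et al. (2026) and Wang et al. (2026). Bai et al. (2023) examine how exponential tilting deteriorates with dimension. The second line, nested simulation, uses the fact that $L$ is a conditional expectation; see Gordy and Juneja (2010), Broadie et al. (2015), Giles and Haji-Ali (2019), and Zhang et al. (2022). It gives convergence rates in the accuracy, with the portfolio and the probability held fixed. We know of no earlier result giving an exponent below 1 in $1/p$ uniformly over payoffs and dimensions.

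Our method keeps the GHS plan of letting a proxy direct the sampling. The proxy is fitted to payoffs at maturity, as in the "regression later" of Glasserman and Yu (2004). With $p^{-\tau-o(1)}$ evaluations we can guarantee its accuracy only outside a set of probability about $p^{1-\tau}$, which is far larger than $p$. The losses it misses are then found by multilevel splitting (see Glasserman et al. 1999), run backward in time and guided by the *error* of the proxy. Restriction to random subspaces removes the dependence on dimension.

Section 2 gives the model and the two main theorems. Section 3 constructs the proxy, and §4 turns it into an estimator. Section 5 treats VAR and expected shortfall. The complete algorithm appears in §6, and §7 summarizes. All proofs are in the Appendix.

## 2. The Cost of Estimating Loss Probabilities

### 2.1. The Model

There are $m$ risk factors, such as prices or log-prices, driven by a Brownian motion with constant drift and covariance. The interest rate is constant. The portfolio has no cash flow before $T>\Delta t$, and its value at $T$ is a function of the risk factors at $T$. We call that value the payoff. For a book with several maturities, $T$ is the earliest one.

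Let $Z$ and $X$ be the standardized Brownian increments up to $\Delta t$ and $T$. Then $X=\sqrt\tau Z+\sqrt{1-\tau}\,W$, with $Z$ and $W$ independent standard normal vectors. Write $\gamma$ for the standard normal law in any dimension and $\|\cdot\|_r$ for the $L^r$ norm, and define

$$U_\rho g(z)=E\,g\big(\rho z+\sqrt{1-\rho^2}\,W\big).\tag{1}$$

Let $g(X)$ be the initial portfolio value minus the payoff discounted to $\Delta t$. Risk-neutral pricing gives

$$L=U_{\sqrt\tau}\,g(Z).\tag{2}$$

A difference between the real-world and risk-neutral drifts is absorbed by translating the argument of $g$. Equation (2) is the only structure we use.

Throughout, $n=\log(1/p)$. We choose the unit of money so that $\|g\|_n\le1$, which requires an upper bound on this norm. Every $g$ with $|g|\le1$ qualifies. For Lipschitz $g$ the unit grows at most like $\sqrt n$, as does the VAR of a linear position.

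An estimate $\hat P$ is *$\delta$-accurate at threshold $x$ and level $p$* if

$$(1-\delta)P\{L>x+\delta\}-\delta p\;\le\;\hat P\;\le\;(1+\delta)P\{L>x-\delta\}+\delta p.\tag{3}$$

A *payoff evaluation* returns $g$ at a chosen point. A *linear query* returns the exact value of any chosen real linear functional of $g$. Payoffs, prices at any date and in any scenario, and sensitivities of any order are all linear queries. Algorithms may be randomized and adaptive. They learn about the portfolio only through queries, and all other computation is free.

### 2.2. Small Loss Probabilities

**THEOREM 1.** *Fix $\tau,\delta\in(0,1)$ and $\varepsilon>0$. There is an algorithm that makes at most $p^{-\tau-\varepsilon}$ payoff evaluations and whose output satisfies (3) with probability tending to 1 as $p\to0$. The convergence is uniform over $m$, $x$, and all measurable $g$ with $\|g\|_n\le1$.*

**THEOREM 2.** *Fix $0<\varepsilon<\tau<1$. For all sufficiently small $p$ there is a dimension $m=O(n)$ in which no algorithm making at most $p^{-\tau+\varepsilon}$ linear queries can decide between*

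$$\text{(i) } L\le\tfrac18\text{ in every scenario},\qquad\text{(ii) } P\{L>\tfrac12\}\ge2p,$$

*with success probability at least $2/3$ for every $g$ with $|g|\le1$ that satisfies (i) or (ii).*

For $\delta\le1/8$, an estimate satisfying (3) at $x=1/4$ decides between (i) and (ii). The minimax number of queries is therefore $p^{-\tau+o(1)}$, whether we allow only payoff evaluations or all linear queries. Because $m=O(\log(1/p))$ in Theorem 2, the exponent is unchanged if each query also returns all deltas and gammas.

Theorem 2 does not conflict with GHS, whose limit concerns one known quadratic loss. Here the hardest portfolio may depend on $p$.

## 3. A Proxy for the Loss

In this section and in §4.1 the dimension is $k$, where $n\le k\le Kn$ for a constant $K$, and the payoff is a function $f:\mathbb R^k\to[-1,1]$. We allow *noisy evaluations*: a query at $y$ returns a fresh random variable in $[-1,1]$ with mean $f(y)$. The function $U_{\sqrt t}f$ plays the role of the loss at date $tT$.

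**THEOREM 3.** *Fix $b,\varepsilon>0$, $\delta\in(0,1)$, $K\ge1$, and a finite set of dates $\mathscr D\subset(0,1)$. From $\lceil p^{-b-\varepsilon}\rceil$ noisy evaluations at independent standard normal points, one can construct $\hat f:\mathbb R^k\to[-1,1]$ such that*

$$\gamma\big\{|U_{\sqrt t}(f-\hat f)|>\delta\big\}\le2p^{\,b(1-t)/t}\quad\text{for all }t\in\mathscr D,\tag{4}$$

*with probability tending to 1 as $p\to0$, uniformly in $f$ and in $n\le k\le Kn$.*

The proxy is chosen to match estimated expected payoffs under a family of test distributions. The family must be large enough to expose every violation of (4), yet small enough for all its expectations to be estimated from one sample.

A probability measure $Q$ satisfies the logarithmic Sobolev inequality $\mathrm{LSI}(C)$ if

$$\int\phi^2\log\phi^2\,dQ\le2C\int|\nabla\phi|^2\,dQ$$

for all smooth, bounded, Lipschitz $\phi$ with $\int\phi^2dQ=1$. Let $\mathscr L(C)$ be the set of such measures on $\mathbb R^k$ with $\int|y|^2dQ\le Ck$, and write $Q_s=Q*N(0,sI)$.

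**LEMMA 1.** *Fix $0<\sqrt t<\sigma<1$, $C>1$, and $\delta\in(0,1)$. Suppose $|h|\le1$, $a\ge1$, and $\gamma\{U_{\sqrt t}h>\delta\}\ge e^{-a}$. Then some probability measure $Q=\psi^2\gamma$ satisfies $\mathrm{LSI}(C)$ and*

$$\int U_\sigma h\,dQ\ge\frac\delta2,\qquad2\int|\nabla\psi|^2d\gamma\le\frac{C}{C-1}\,\frac{t}{\sigma^2-t}\,a+O(\sqrt a).\tag{5}$$

*The implied constant depends only on $t,\sigma,C,\delta$.*

**LEMMA 2.** *Fix $C,v,\delta,\varepsilon>0$. For all large $k$, the densities $\{Q_v:Q\in\mathscr L(C)\}$ can be covered by at most $\exp(e^{\varepsilon k})$ balls of $L^1$ radius $\delta$.*

Lemma 1 says that an error on a set of probability $e^{-a}$, however fragmented the set, is visible under a single well-concentrated distribution. Letting $\sigma\to1$ and $C\to\infty$ in (5) gives the ratio $t/(1-t)$ behind (4). Lemma 2 says that testing all such distributions at once costs only a factor $p^{-o(1)}$.

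## 4. Stratification and Splitting for Value-at-Risk

### 4.1. Moderate Number of Risk Factors

Let $F=U_{\sqrt\tau}f$, and let $\Omega\subset\mathbb R^k$ be a known set. We estimate $\gamma(\Omega\cap\{F>x\})$.

Put $\kappa=\delta/10$ and take a small $\alpha\in(0,1)$. Choose dates $\tau=t_0<t_1<\dots<t_J<1$ with $1/t_j-1/t_{j+1}\le\alpha$ and $1/t_J\le1+\alpha$. Construct $\hat f$ from Theorem 3 for these dates, with $b=\tau$, tolerance $\kappa$, and slack $\alpha$ in the exponent. A *valuation* at $(t_j,y)$ is a fresh Monte Carlo estimate of $U_{\sqrt{t_j}}f(y)$, formed from (1) with $\lceil n^2\rceil$ noisy evaluations.

The first stratum is $S=\Omega\cap\{U_{\sqrt\tau}\hat f>x\}$, where the proxy predicts a large loss. Draw $\lceil p^{-\tau-\alpha}\rceil$ points from $\gamma$ conditioned on $S$. Let $\hat P_1$ be $\gamma(S)$ times the fraction of these points whose valuation at date $\tau$ exceeds $x-2\kappa$. If $\gamma(S)=0$, set $\hat P_1=0$.

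The second stratum, $\Omega\setminus S$, is searched with a random tree. Set

$$N_J=\lceil p^{-\tau/t_J-2\alpha}\rceil,\qquad R_j=\lceil p^{-(\tau/t_j-\tau/t_{j+1})}\rceil,\qquad N_j=R_jN_{j+1}.$$

Start with $N_J$ independent standard normal nodes at level $J$. A node $y$ at level $j\ge1$ *passes* if its valuation at date $t_j$ exceeds $U_{\sqrt{t_j}}\hat f(y)+2\kappa$. A passing node $y$ at level $j+1$ has $R_j$ independent children at level $j$, each distributed as

$$\sqrt{t_j/t_{j+1}}\;y+\sqrt{1-t_j/t_{j+1}}\;W.\tag{6}$$

A node at level 0 is *counted* if it lies in $\Omega\setminus S$ and its valuation exceeds $x+5\kappa$.

Counted nodes are weighted to correct for the pruning. From a counted node, run independent trial paths through levels $1,\dots,J$, using (6) for the step from level $j$ to level $j+1$. Stop when a trial passes at every level, or after $\lceil n^2\rceil$ trials. The weight is the number of trials. Let $\hat P_2$ be the total weight divided by $N_0$. The run is abandoned if it reaches its evaluation budget.

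**THEOREM 4.** *Fix $\tau,\delta\in(0,1)$, $\varepsilon>0$, and $K\ge1$, and take $\alpha<\min(1,\varepsilon/4)$. With a budget of $p^{-\tau-\varepsilon}$ noisy evaluations, $\hat P_1+\hat P_2$ satisfies (3), with $\gamma(\Omega\cap\{F>\cdot\})$ in place of $P\{L>\cdot\}$, with probability tending to 1 as $p\to0$. The convergence is uniform in $|f|\le1$, $\Omega$, $x$, and $n\le k\le Kn$.*

The exponent comes from a cancellation. About $p^{-\tau/t}$ scenarios at date $t$ are enough to represent an event of probability $p$ at date $\tau$. By (4), only a fraction of about $p^{\tau(1-t)/t}$ of them can pass. The product is $p^{-\tau}$ at every date.

### 4.2. Large Number of Risk Factors

Now let $m$ be arbitrary and $|g|\le1$. Fix $\sigma\in(\sqrt\tau,1)$, and put $G=U_\sigma g$ and $\tau'=\tau/\sigma^2$, so that $L=U_{\sqrt{\tau'}}G$. Let $\Xi$ be an $m\times k$ matrix of independent standard normals, and define

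$$f(y)=G(\Xi y/|y|),\qquad F=U_{\sqrt{\tau'}}f,\qquad\Omega=\big\{y:\big||y|-\sqrt k\big|\le1\big\}.\tag{7}$$

One payoff evaluation gives one noisy evaluation of $f$.

**LEMMA 3.** *Fix $\kappa>0$ and let $k=\lceil Kn\rceil$, where $K$ is sufficiently large in terms of $\kappa,\sigma,\tau$. The following hold for all small $p$.*

*(a) For every $y\in\Omega$, $P\{|F(y)-L(\Xi y/|y|)|>\kappa\}\le p^2$.*

*(b) For every measurable $A\subset\mathbb R^m$, the fraction of unit vectors $w$ with $\Xi w\in A$ has mean $\gamma(A)$ and second moment at most $2p^{-2/K}(\gamma(A)+p)^2$.*

Part (b) is a simple relative of the theorem of Klartag and Regev (2011), who used hypercontractivity to show that random subspaces sample small sets well.

## 5. From Probabilities to Quantiles

Let $x_p=\inf\{x:P\{L>x\}\le p\}$ be the VAR, and let $\mathrm{ES}_p=p^{-1}\int_0^px_u\,du$ be the expected shortfall.

**COROLLARY 1.** *Under the assumptions of Theorem 1, $p^{-\tau-\varepsilon}$ payoff evaluations suffice to find $\hat x$ and $\widehat{\mathrm{ES}}$ such that, with probability tending to 1,*

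$$x_{(1+\delta)p}-\delta\le\hat x\le x_{(1-\delta)p}+\delta,\qquad|\widehat{\mathrm{ES}}-\mathrm{ES}_p|\le\delta.$$

*If $\delta\le1/8$, $\varepsilon<\tau$, and $p$ is small, then neither guarantee can be met with probability $2/3$, for all $m$ and all $|g|\le1$, using $p^{-\tau+\varepsilon}$ linear queries.*

## 6. The Algorithm and Its Scope

**Proxy and Backward Splitting Algorithm**

1. Truncate $g$ at a constant level and rescale it to $[-1,1]$.
2. Draw $\lceil p^{-3/K}\rceil$ independent matrices $\Xi$, each defining a problem (7).
3. For each matrix, take the median of $2\lceil n\rceil+1$ independent repetitions of the following, with $\tau'$ in place of $\tau$:
   - Fit the proxy $\hat f$.
   - Sample the stratum $S$ to obtain $\hat P_1$.
   - Split backward on the proxy error to obtain $\hat P_2$.
   - Return $(\hat P_1+\hat P_2)/\gamma(\Omega)$.
4. Average the medians.

With lognormal prices, model (2) includes the GHS test portfolios of standard, digital, and exchange options. Their two maturities give $\tau=0.08$ and $\tau=0.4$. The model does not include their down-and-out options, which are monitored before $T$.

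Two further limitations should be kept in mind. First, the loss tolerance is measured in units of $\|g\|_n$. For uncapped calls on lognormal assets this norm grows like a power of $1/p$, which weakens the guarantee. Second, the results are asymptotic, and fitting the proxy involves a very large finite family of tests. We make no claim about practical performance at $p=0.01$.

## 7. Summary

For European portfolios on Gaussian risk factors, at fixed normalized tolerances, the worst-case number of evaluations needed for a loss probability, VAR, or expected shortfall at level $p$ is $p^{-\Delta t/T+o(1)}$. The smoothing between the end of the holding period and maturity is by itself enough to give this rate, and exact prices and sensitivities cannot improve the exponent. It remains open whether the same exponent can be attained in total running time, and what replaces it for barrier options or heavy-tailed risk factors.

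## Appendix A. Proofs

Write $D(\mu\|Q)$ for relative entropy, $D_2(\mu\|Q)=\log\int(d\mu/dQ)^2dQ$, and $\mathcal W_2$ for the quadratic Wasserstein distance. We use three known results. For the first two, see Bakry et al. (2014).

**(F1)** For $r\ge1$, $\|U_\rho\phi\|_r\le\|\phi\|_{1+\rho^2(r-1)}$. Consequently, two jointly normal standard vectors with cross-covariance $\rho I$ both lie in $A$ with probability at most $\gamma(A)^{2/(1+|\rho|)}$.

**(F2)** The measure $\gamma$ satisfies $\mathrm{LSI}(1)$. Scaling by $\sigma$ multiplies an LSI constant by $\sigma^2$, and convolution adds the constants. If $Q$ satisfies $\mathrm{LSI}(C)$, then $\mathrm{Var}_Q\phi\le C\int|\nabla\phi|^2dQ$ and $\mathcal W_2(\mu,Q)^2\le2CD(\mu\|Q)$. Also, $Q\{\phi>\int\phi\,dQ+u\}\le e^{-u^2/2C}$ for 1-Lipschitz $\phi$.

**(F3)** (Chen et al. 2022, Theorem 3.) Let $\pi$ be a smooth positive density. The *Gibbs chain with step $\eta$* moves from $X_i$ to $Y_{i+1}\sim N(X_i,\eta I)$, and then draws $X_{i+1}$ from the density proportional to $\pi(x)e^{-|x-Y_{i+1}|^2/2\eta}$. If $\pi$ satisfies $\mathrm{LSI}(C)$, each such step multiplies $D(\cdot\|\pi)$ and $D_2(\cdot\|\pi)$ by at most $(1+\eta/C)^{-1}$.

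We also use the elementary bound $\mu\{\log(d\mu/dQ)>u\}\le(D(\mu\|Q)+1)/u$.

**Proof of Theorem 1.** Let $g^c$ be $g$ truncated to $[-c,c]$. Then $E|g-g^c|^{n/2}\le c^{-n/2}$. Since $U_{\sqrt\tau}$ contracts $L^{n/2}$, taking $c=2e^4/\delta$ changes $L$ by more than $\delta/2$ with probability at most $p^2$. After rescaling and decreasing $\delta$, we may therefore assume $|g|\le1$.

Let $\kappa=\delta/4$, and choose $\sigma$ so that $\tau'<\min(1,\tau+\varepsilon/4)$. Take $K>\max(3,12/\varepsilon)$ large enough for Lemma 3. Run the algorithm of §6, using Theorem 4 with parameters $\tau',\kappa,\varepsilon/4,K+1$. The number of evaluations is $O(np^{-\tau-3\varepsilon/4})$.

The failure probability of one repetition tends to zero uniformly in $\Xi$. For small $p$, each median therefore fails with probability at most $p$, and with probability tending to 1 none fails.

For large $k$ we have $\gamma(\Omega)\ge1/2$, and the direction of a normal vector conditioned on $\Omega$ is uniform. Let $\lambda_\Xi(u)$ be the fraction of unit vectors $w$ with $L(\Xi w)>u$. Let $\beta_\Xi$ be the conditional measure, given $\Omega$, of the points $y$ with $|F(y)-L(\Xi y/|y|)|>\kappa$. A successful median lies between

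$$(1-\kappa)\big(\lambda_\Xi(x+2\kappa)-\beta_\Xi\big)-2\kappa p\quad\text{and}\quad(1+\kappa)\big(\lambda_\Xi(x-2\kappa)+\beta_\Xi\big)+2\kappa p.$$

By Lemma 3(a), the average of the $\beta_\Xi$ is $o(p)$ in probability. By Lemma 3(b), the average of the $\lambda_\Xi(u)$ has mean $P\{L>u\}$ and variance at most $2p^{1/K}(P\{L>u\}+p)^2$. Chebyshev's inequality at $u=x\pm2\kappa$ gives (3). □

**Proof of Theorem 2.** Let $M=\lceil p^{-\tau+\varepsilon/2}\rceil$, and fix $\beta\in(0,1)$ with $\tau(1-\beta)^2>\tau-\varepsilon/2$. In dimension $m=\lceil6\beta^{-2}\log M\rceil$ there are unit vectors $u_1,\dots,u_M$ with $|u_i'u_j|\le\beta$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

For $\xi\in\mathbb R^M$, let $g_\xi(x)=\xi_i$, where $i$ is the first index maximizing $u_i'x$. This is a book of best-of digital options. Its loss is $\sum_i\xi_iw_i(Z)$, where $w_i(Z)$ is the conditional probability that index $i$ wins.

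We claim that $P\{w_i(Z)\ge0.9\}\ge2p$. Put $s=\sqrt{2\log M}$ and $\zeta=\sqrt\tau\,u_i'Z$. Given $\zeta$, the vector $X$ is normal with mean $\zeta u_i$ and covariance at most $I$. Suppose $\zeta\ge(s+4)/(1-\beta)$, and let $\bar\Phi$ be the normal tail function. Then $u_i'X>s+\beta\zeta\ge\max_{j\ne i}u_j'X$ except with conditional probability at most $\bar\Phi(4)+M\bar\Phi(s)$, which is below $0.05$ for large $M$. Markov's inequality gives $P\{w_i(Z)\ge0.9\mid\zeta\}\ge1/2$. The condition on $\zeta$ has probability $M^{-1/(\tau(1-\beta)^2)+o(1)}\ge4p$, which proves the claim.

Let $\xi\sim N(0,vI)$ with $v=1/(512\log M)$, and let $i$ be an independent uniform index. With probability tending to 1, $\max_j|\xi_j|\le1/8$. On that event $g_\xi$ satisfies (i), $g_{\xi+(3/4)e_i}$ satisfies (ii), and both are bounded by 1.

We finish with a standard argument from adaptive sensing (cf. Arias-Castro et al. 2013). A linear query returns the inner product of the position vector with a known vector. By Gram–Schmidt, we may assume that the successive query vectors $a_1,\dots,a_N$ are orthonormal. Given the past, the $l$th answer is $N(0,v)$ in the first case and $N(\tfrac34a_{li},v)$ in the second. If $P_0$ and $P_i$ are the laws of the transcript, the chain rule gives

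$$\frac1M\sum_iD(P_0\|P_i)=\frac9{32vM}\,E_0\sum_{l,i}a_{li}^2=\frac{9N}{32vM}.$$

This tends to zero when $N\le p^{-\tau+\varepsilon}$. By convexity and Pinsker's inequality, $P_0$ and $M^{-1}\sum_iP_i$ have vanishing total variation distance. Success probability $2/3$ in both cases is therefore impossible. □

**Proof of Theorem 3.** Choose $\sigma<1$ and $C>1$ such that, for all $t\in\mathscr D$,

$$\sigma^2>t\quad\text{and}\quad\frac C{C-1}\,\frac{b(1-t)}{\sigma^2-t}<b+\frac\varepsilon4.$$

Put $v=1-\sigma^2$, $M=p^{-b-\varepsilon/3}$, $\beta=\delta/20$, and $C'=\max(C,2+4b+\varepsilon)$. Let $\mathscr T$ be the set of densities $\phi=dR_v/d\gamma$, with $R\in\mathscr L(C')$, that satisfy $\int(\phi-M)^+d\gamma\le\beta$. By Lemma 2, $\mathscr T$ contains a $\beta$-net $\{\phi_l\}$ in $L^1(\gamma)$ of size at most $\exp(p^{-\varepsilon/3})$.

Estimate each integral $\int f\min(\phi_l,M)\,d\gamma$ by its sample average. The summands are bounded by $M$ and have second moment at most $M$. By Bernstein's inequality, an error above $\beta/2$ has probability at most $2\exp(-cp^{-2\varepsilon/3})$, where $c>0$ depends only on $\beta$. So with probability tending to 1, all errors are at most $\beta/2$.

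Fix a countable $L^1(\gamma)$-dense family of $[-1,1]$-valued functions. Let $\hat f$ be its first member whose integrals match all the estimates within $\beta$, or zero if there is none. On the event above such a member exists, and $h=(f-\hat f)/2$ satisfies

$$\Big|\int h\phi\,d\gamma\Big|\le3\beta<\delta/4\qquad\text{for all }\phi\in\mathscr T.\tag{A1}$$

Suppose (4) fails at $t$. After a change of sign if necessary, $\gamma\{U_{\sqrt t}h>\delta/2\}\ge e^{-a}$ with $a=bn(1-t)/t$. Lemma 1, with tolerance $\delta/2$, gives $Q=\psi^2\gamma$ whose energy $\mathcal E=\int|\nabla\psi|^2d\gamma$ satisfies $2\mathcal E\le(b+\varepsilon/4)n$ for large $n$. The function $\phi=U_\sigma(\psi^2)$ has $\int h\phi\,d\gamma=\int U_\sigma h\,dQ\ge\delta/4$. We show that $\phi\in\mathscr T$, contradicting (A1).

By (F2), $D(Q\|\gamma)\le2\mathcal E$ and $\int|y|^2dQ\le2k+8\mathcal E\le C'k$. Thus $\phi\gamma=R_v$, where $R\in\mathscr L(C')$ is $Q$ scaled by $\sigma$. Moreover, $\phi\gamma$ satisfies $\mathrm{LSI}(C)$.

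Cauchy–Schwarz gives $|\nabla\phi|^2\le4\phi\,U_\sigma(|\nabla\psi|^2)$, so $\int|\nabla\log\phi|^2\phi\,d\gamma\le4\mathcal E$. By (F2), under $\phi\gamma$ the function $\log\phi$ has mean at most $2\mathcal E$ and variance at most $4C\mathcal E=O(n)$. Since $\log M\ge2\mathcal E+\varepsilon n/12$, the set $\{\phi>M\}$ has $\phi\gamma$-measure $O(1/n)$. Hence $\phi\in\mathscr T$ for large $n$. □

**Proof of Lemma 1.** Put $H=U_\sigma h$, $\rho=\sqrt t/\sigma$, and $c=\rho^2/(1-\rho^2)=t/(\sigma^2-t)$. The function $H$ is $(1-\sigma^2)^{-1/2}$-Lipschitz. Let $A=\{U_\rho H>\delta\}$ and $q=U_\rho1_A/\gamma(A)$. Then $\int Hq\,d\gamma>\delta$, so the probability measure $q\gamma$ gives mass at least $\delta/4$ to $\{H\ge3\delta/4\}$.

Differentiation gives $\nabla\log q(y)=\sqrt c\,E[W\mid B]$, where $B=\{\rho y+\sqrt{1-\rho^2}W\in A\}$ has probability $\gamma(A)q(y)$. Jensen's inequality applied to $e^{\lambda'W}$ gives $|E[W\mid B]|^2\le2\log(1/P(B))$. We obtain a gradient estimate of the type due to Hamilton (1993):

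$$|\nabla\log q|^2\le2c\,(a-\log q).$$

Let $\chi=\min\{1,(4H/\delta-2)^+\}$, which has a bounded gradient. Then $m_0=\int\chi^2q\,d\gamma\ge\delta/4$. Since $-q\log q\le1$,

$$\int\chi^2|\nabla\sqrt q|^2d\gamma\le\tfrac c2(am_0+1).$$

Cut off $\chi\sqrt q$ smoothly outside a sufficiently large ball and normalize it. This gives $\psi_0$ with $\|\psi_0\|_2=1$ and $2\int|\nabla\psi_0|^2d\gamma\le ca+O(\sqrt a)$. It vanishes outside a compact set $\Gamma\subset\{H\ge\delta/2\}$.

We now use a variational problem of the kind studied by Rothaus (1981). Minimize

$$2C\int|\nabla\psi|^2d\gamma-\int\psi^2\log\psi^2d\gamma\tag{A2}$$

over Sobolev functions $\psi\in W^{1,2}$ that vanish outside $\Gamma$ and have $\|\psi\|_2=1$. By the Gaussian LSI, (A2) is at least $2(C-1)\int|\nabla\psi|^2d\gamma$. A minimizing sequence is thus bounded in $W^{1,2}$. By the Rellich theorem, a subsequence converges weakly in $W^{1,2}$ and strongly in some $L^r$ with $r>2$. So a minimizer $\psi$ exists; call the minimum $\lambda$. Comparison with $\psi_0$ gives the second part of (5), and the support condition gives the first.

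Let $\phi$ be smooth, bounded, and Lipschitz, with $\int\phi^2\psi^2d\gamma=1$. Stationarity in the direction $\phi^2\psi$ gives

$$2C\int\nabla\psi\cdot\nabla(\phi^2\psi)\,d\gamma=\int\phi^2\psi^2\log\psi^2d\gamma+\lambda.$$

Also, $|\nabla(\phi\psi)|^2=\psi^2|\nabla\phi|^2+\nabla\psi\cdot\nabla(\phi^2\psi)$. The value of (A2) at $\phi\psi$ is therefore

$$\lambda+2C\int|\nabla\phi|^2dQ-\int\phi^2\log\phi^2dQ.$$

This is at least $\lambda$, which is $\mathrm{LSI}(C)$. □

The proof of Lemma 2 needs an approximation along the Gibbs chain. Consider the stationary chain $Y_0,X_0,Y_1,X_1,\dots$ of (F3). Given $X_i$, the vectors $Y_i$ and $Y_{i+1}$ are independent $N(X_i,\eta I)$.

Put $\ell=\log k$. Call a number *moderate* if its absolute value is at most $\exp(\ell^{O(1)})$. Call a polynomial moderate if it has degree $\ell^{O(1)}$ and moderate coefficients. In $O(k)$ variables, such a polynomial has a moderate number of terms and is moderate on the cube $[-k,k]^{O(k)}$.

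**LEMMA A1.** *Fix $i\ge0$, $\eta>0$, $u>550\eta$, and $a\ge1$. Let $\phi=\Phi*N(0,uI)$ with $|\Phi|\le1$. For large $k$ there is a moderate polynomial $\Pi$ in $(Y_0,X_0,\dots,Y_i)$, with coefficients depending on $Y_0$, such that*

$$P\{|\phi(Y_i)-\Pi|>e^{-\ell^a}\}\le e^{-\ell^a}.$$

*The implied constants depend only on $i,\eta,u,a$.*

**Proof.** For $i=0$, take the constant $\phi(Y_0)$. Suppose the statement holds at index $i$ for all admissible $u$ and $a$.

Condition on $X_i=x$, and write $Y_i=x+\sqrt\eta W$ and $Y_{i+1}=x+\sqrt\eta W'$. The function $\psi(w)=\phi(x+\sqrt\eta w)$ is $U_r$ applied to a function bounded by 1, where $r^2=\eta/(\eta+u)<e^{-2\pi}$. Put $\Psi(\theta)=\psi(W\cos\theta+W'\sin\theta)$.

The Hermite component of $\psi$ of degree $j$ contributes to $\Psi$ a stationary process that is a trigonometric polynomial of degree at most $j$. These processes are orthogonal for different $j$. Hence

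$$\|\Psi^{(d)}(\theta)\|_2\le\max_jj^dr^j\le d!/\pi^d.$$

The first $d$ Taylor terms at $\theta=0$ therefore approximate $\Psi(\pi/2)=\phi(Y_{i+1})$ within $2^{-d}$ in $L^2$. Take $d=\lceil6\ell^a\rceil$. By the chain rule, the sum of these terms has the form

$$\sum_{|\beta|<d}c_\beta(W,W')\,\partial^\beta\phi(Y_i),\tag{A3}$$

where the $c_\beta$ are moderate polynomials. The vectors $W$ and $W'$ are linear in the path.

Fix $u'\in(550\eta,u)$. Each $\partial^\beta\phi$ is the convolution of $N(0,u'I)$ with a function bounded by the moderate number $\sqrt{\beta!}\,(u-u')^{-|\beta|/2}$. Apply the induction hypothesis to each of these functions, with $u'$ and a sufficiently large exponent $a'$, and substitute the resulting polynomials into (A3). The number of terms is moderate. So are the values $c_\beta(W,W')$ on the event $|W|,|W'|\le k$, whose complement has probability at most $e^{-k}$. A union bound, together with Chebyshev's inequality for the Taylor remainder, completes the induction. □

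**Proof of Lemma 2.** Call $\int\min(\mu,\mu')$ the *overlap* of two densities. Let $\beta\in(0,1)$ be a constant, to be chosen in Step 3.

*Step 1. There is a family $\mathscr P$ of densities, with $\log|\mathscr P|$ moderate, such that every $Q\in\mathscr L(C)$ has some $Q_s$, $0<s\le\beta$, whose overlap with a member of $\mathscr P$ is at least $e^{-\beta k}$.*

We imitate the Gibbs chain by a chain with polynomial drift. As in the analysis of diffusion samplers (Chen et al. 2023), the drift need only be accurate under the true law.

Let $b_s=\nabla\log Q_s$ and $\mathcal I(s)=\int|b_s|^2dQ_s$. For $Y\sim Q_s$ and $Y'=Y+\sqrt uW$ we have the standard identities

$$b_{s+u}(Y')=E[b_s(Y)\mid Y']=E[Y-Y'\mid Y']/u.\tag{A4}$$

They imply that $\mathcal I$ is nonincreasing, that $\mathcal I(s)\le k/s$, and that $\int|b_s|^4dQ_s\le3k^2/s^2$. The differential entropy $\mathcal H(s)$ of $Q_s$ has derivative $\mathcal I(s)/2$.

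Take a small constant $\eta$, and put $u=600\eta$ and $\nu=\lceil\eta^{-3/2}\rceil$. By the pigeonhole principle, some $s\in[\beta/2,\beta]$ has

$$\mathcal I(s)-\mathcal I(s+\eta+u)\le c_1\eta k,$$

where $c_1$ depends only on $\beta$. Run the stationary Gibbs chain for $Q_s$ with step $\eta$. Let $\mu$ be the conditional law of $X_\nu$ given $(Y_0,X_0)$. The mutual information of $X_0$ and $Y_1$ is at most $\frac k2\log(1+(C+1)/\eta)$. So data processing and (F3) give

$$E\,D(\mu\|Q_s)\le\Big(1+\frac\eta{C+1}\Big)^{-(\nu-1)}\frac k2\log\Big(1+\frac{C+1}\eta\Big).\tag{A5}$$

Set $b_{s+\eta+u}$ to zero wherever its norm exceeds $k$, convolve with $N(0,uI)$, and call the result $\bar b$. By (A4), Jensen's inequality, and the fourth-moment bound,

$$E|\bar b(Y_i)-b_{s+\eta}(Y_i)|^2\le2c_1\eta k+O(1).$$

Apply Lemma A1, with $a=2$, to each coordinate of $\bar b/k$ and each $i\le\nu$, and multiply the polynomials by $k$. For fixed $(Y_0,X_0)$, this gives vectors of moderate polynomials in $(Y_1,X_1,\dots,Y_i)$. Round their coefficients to a grid whose mesh is the reciprocal of a moderate number. Choose the mesh so that the vectors change by at most 1 when all points of the path have norm at most $k$. By (F2), that event has probability at least $1-k^{-2}$ for large $k$. Finally, project the vectors onto the ball of radius $k$. The resulting drifts $\hat b_i$ satisfy

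$$E|\hat b_i-b_{s+\eta}(Y_i)|^2\le4c_1\eta k+O(1).$$

Define a second chain as follows. It starts at the point of $k^{-1}\mathbb Z^k$ nearest to $X_0$, has the same forward steps, and draws $X_i$ from $N(Y_i+\eta\hat b_i,\eta I)$. Let $\hat\mu$ be the law of its last state. By Bayes' rule and (A4), the expected relative entropy of a true backward step with respect to its replacement equals

$$\mathcal H(s+\eta)-\mathcal H(s)-\tfrac\eta2\mathcal I(s+\eta)+\tfrac\eta2E|\hat b_i-b_{s+\eta}(Y_i)|^2.$$

This is at most $3c_1\eta^2k+O(1)$, because $\mathcal H(s+\eta)-\mathcal H(s)\le\eta\mathcal I(s)/2$. Rounding the starting point costs at most $1/(2\eta)$. The chain rule and data processing now give

$$E\,D(\mu\|\hat\mu)\le3c_1\nu\eta^2k+O(1).\tag{A6}$$

Choose $\eta$ so small that the right sides of (A5) and (A6) sum to at most $\beta k/20$ for large $k$. Then some $(Y_0,X_0)$ with $|X_0|\le k$ makes both relative entropies at most $\beta k/10$. On a set of $\mu$-measure at least $1/2$, both $d\mu/dQ_s$ and $d\mu/d\hat\mu$ are at most $e^{4(\beta k/10+1)}$. So $Q_s$ and $\hat\mu$ have overlap at least $e^{-\beta k}$.

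The law $\hat\mu$ is specified by a lattice point of norm at most $k+1$ and a moderate number of rounded moderate coefficients. Let $\mathscr P$ consist of all laws so specified.

*Step 2. There are at most $3e^{\beta k}|\mathscr P|$ measures $R\in\mathscr L(C+1)$ such that every $Q\in\mathscr L(C)$ has $\mathcal W_2(Q,R)^2\le c_2\beta k$ for one of them, where $c_2$ depends only on $C$.*

Fix $\hat\mu\in\mathscr P$. Among the measures $Q_s$ that have overlap at least $e^{-\beta k}$ with $\hat\mu$, consider any $R^1,\dots,R^N$ with pairwise overlaps below $e^{-3\beta k}$. Bonferroni's inequality for the functions $\min(\hat\mu,R^j)$ gives

$$1\ge Ne^{-\beta k}-\tfrac12N^2e^{-3\beta k}.$$

This fails for $N=\lceil2e^{\beta k}\rceil$ and large $k$, so a maximal such collection is smaller than that. Take the union of maximal collections over $\hat\mu\in\mathscr P$.

Each $Q_s$ from Step 1 has overlap at least $e^{-3\beta k}$ with some $R$ in this union. The normalized minimum of the two densities has relative entropy at most $3\beta k$ with respect to each. By (F2),

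$$\mathcal W_2(Q,R)\le\sqrt{\beta k}+2\sqrt{6(C+1)\beta k}.$$

*Step 3. Refinement to $L^1$.* We may assume $\delta<1$. Fix $R$ from Step 2, and now put $\eta=v/2$, $\pi=R_\eta$, and $C_1=C+1+\eta$. Let $Q$ be any measure assigned to $R$. Convexity of relative entropy gives $D(Q_\eta\|\pi)\le c_2\beta k/v$. Hence $\phi=dQ_\eta/d\pi$ is within $\delta$ in $L^1(\pi)$ of $\min(\phi,M)$, where

$$\log M=(c_2\beta k/v+1)/\delta.$$

Also, $\min(\phi,M)$ has norm at most $\sqrt M$ in $L^2(\pi)$.

Let $\mathcal S$ map $\phi$ to the density of $(\phi\pi)*N(0,\eta I)$ with respect to $\pi_\eta$. It is a contraction in $L^1$ and in $L^2$, and $\mathcal G=\mathcal S^*\mathcal S$ is the transition operator of the Gibbs chain for $\pi$. We bound its number of large eigenvalues by the trace of a power, as in Arora et al. (2010).

By Jensen's inequality, $\pi_\eta(y)\ge\exp\{-3|y|^2/(4\eta)-O(k)\}$. Data processing and a Gaussian integral then give

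$$D_2(\mathcal G(x,\cdot)\|\pi)\le D_2(N(x,\eta I)\|\pi_\eta)\le c_3(k+|x|^2),$$

where $c_3$ depends only on $C$ and $v$. By (F3), the Hilbert–Schmidt norm satisfies

$$\|\mathcal G^j\|_{\rm HS}^2=\int e^{D_2(\mathcal G^j(x,\cdot)\|\pi)}d\pi(x)\le\int e^{\lambda_j(k+|x|^2)}d\pi(x),\qquad\lambda_j=c_3(1+\eta/C_1)^{-(j-1)}.$$

By (F2), $\int e^{\lambda|x|^2}d\pi=O(e^{2\lambda C_1k})$ for $0\le\lambda\le1/(8C_1)$. We can therefore fix $j$, independently of $\beta$, so that $\|\mathcal G^j\|_{\rm HS}^2\le e^{\varepsilon k/4}$ for large $k$.

The number $d$ of eigenvalues of $\mathcal G$ above $\delta^2/M$ is at most $(M/\delta^2)^{2j}e^{\varepsilon k/4}$. Now choose $\beta$ so small that $d\le e^{\varepsilon k/2}$ for large $k$. The part of $\min(\phi,M)$ orthogonal to the corresponding eigenfunctions is mapped by $\mathcal S$ to a function of $L^2$ norm at most $\delta$. The remaining part lies in a $d$-dimensional ball of radius $\sqrt M$, which has a $\delta$-net of size at most $(3\sqrt M/\delta)^d$.

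Since $Q_v=(\mathcal S\phi)\pi_\eta$, taking the union over $R$ gives an $L^1$ cover of radius $3\delta$. The logarithm of its size is at most $e^{\varepsilon k}$ for large $k$. Replacing $\delta$ by $\delta/3$ finishes the proof. □

**Proof of Theorem 4.** Condition on a proxy satisfying (4), and put $e_j=U_{\sqrt{t_j}}(f-\hat f)$. Call a quantity *negligible* if it is $O(e^{-cn^2})$ for some $c>0$. By Hoeffding's inequality, a valuation errs by more than $\kappa$ with negligible probability.

*Cost.* Extend the tree by also giving descendants to nodes that fail. These descendants are never generated and contribute zero. The extended tree has $N_j$ nodes at level $j$, each with law $\gamma$, and

$$p^{-\tau/t_j-2\alpha}\le N_j=O(p^{-\tau/t_j-2\alpha}).$$

By (4), a node at level $j+1$ passes with probability $O(p^{\tau/t_{j+1}-\tau})$. The expected number of nodes generated at each level, including level $J$, is therefore $O(p^{-\tau-3\alpha})$. Each node costs $O(n^4)$ evaluations. The proxy and the first stratum cost $O(n^2p^{-\tau-\alpha})$. By Markov's inequality, the budget is reached with probability tending to zero, so we may analyze the run without a budget.

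*First stratum.* Let $a_1=E\hat P_1$. At a point of $S$ where $|e_0|\le\kappa$, the valuation exceeds $x-2\kappa$ except with negligible probability. Thus $\gamma(S)\le2a_1+2p^{1-\tau}$, and

$$\mathrm{Var}\,\hat P_1\le\gamma(S)\,a_1\,p^{\tau+\alpha}\le2p^\alpha(a_1+p)^2.\tag{A7}$$

*Mean of the second stratum.* Let $q(y)$ be the probability that a level-0 node generated at $y$ is counted, and put $a_2=\int q\,d\gamma$. Let $s(y)$ be the probability that a trial from $y$ passes at every level.

The kernels (6) are reversible with respect to $\gamma$. So in the extended tree, the ancestors of a level-0 node at $y$ have the law of a trial path. The weight is a truncated geometric variable, independent of these ancestors given $y$. It follows that

$$E\hat P_2=\int q\,\big[1-(1-s)^{\lceil n^2\rceil}\big]\,d\gamma.$$

Unless $q(y)$ is negligible, we have $y\in\Omega\setminus S$ and $F(y)>x+4\kappa$, and hence $e_0(y)>4\kappa$. Along a trial, the values of $e_j$ form a martingale bounded by 2. Stop this martingale when it first falls to $3\kappa$ or below. Optional stopping shows that it stays above $3\kappa$ at every level with probability at least $\kappa/2$. So $s(y)\ge\kappa/3$ for small $p$, and $E\hat P_2-a_2$ is negligible.

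*Fluctuation of the second stratum.* We use a moment of order $r=1+\alpha$, because the variance would overstate the sample size required (compare Chatterjee and Diaconis 2018).

Reveal the extended tree, with its valuations and weights, from level $J$ down to level 0. After level $j$ is revealed, the conditional mean of $\hat P_2$ is an average of $N_j$ nonnegative terms $V$, one for each node at that level. These terms are independent given the levels revealed earlier.

Put $\rho_j^2=\tau/t_j$. For $j\ge1$, the term of a node at $y$ is at most $\lceil n^2\rceil U_{\rho_j}q(y)$. Since $0\le q\le1$, (F1) gives

$$\|V\|_r\le\lceil n^2\rceil\,a_2^{1/(1+\alpha\rho_j^2)}\le\lceil n^2\rceil\,(a_2+p)\,p^{-\alpha\rho_j^2}.$$

The same bound holds at $j=0$, where $V\le\lceil n^2\rceil$ and $P\{V>0\}\le a_2$.

For independent centered variables and $1\le r\le2$, we have $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$ (von Bahr and Esseen 1965). The martingale increment at level $j$ therefore has $L^r$ norm at most

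$$4\lceil n^2\rceil\,N_j^{-\alpha/(1+\alpha)}\,p^{-\alpha\rho_j^2}\,(a_2+p)\le4\lceil n^2\rceil\,p^{\alpha^2/(1+\alpha)}\,(a_2+p).$$

Summing over the $J+1$ levels gives $\|\hat P_2-E\hat P_2\|_r=o(a_2+p)$.

Together with (A7), this shows that $\hat P_1+\hat P_2=a_1+a_2+o(a_1+a_2+p)$ in probability. Up to negligible terms, the counting rules give

$$\gamma(\Omega\cap\{F>x+6\kappa\})\le a_1+a_2\le\gamma(\Omega\cap\{F>x-3\kappa\}).$$

Since $6\kappa<\delta$, the theorem follows. □

**Proof of Lemma 3.** (a) The function $G$ is smooth and $\Lambda$-Lipschitz, with $\Lambda=(1-\sigma^2)^{-1/2}$. Put $w=y/|y|$, $z=\Xi w$, and $\theta_0=\arccos\sqrt{\tau'}$.

The direction of $\sqrt{\tau'}y+\sqrt{1-\tau'}W$ is $w\cos\theta+v\sin\theta$, where $v$ is uniform on the unit sphere of $w^\perp$ and independent of $\theta$. Its components along $w$ and $v$, divided by $\sqrt k$, are within $O(k^{-1/2})$ in mean of $\cos\theta_0$ and $\sin\theta_0$. Hence $E|\theta-\theta_0|=O(k^{-1/2})$. We have

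$$F(y)=E_{\theta,v}\,G(z\cos\theta+\Xi v\sin\theta).$$

The restriction of $\Xi$ to $w^\perp$ is independent of $z$. As a function of this restriction, $F(y)$ is $\Lambda/\sqrt{k-1}$-Lipschitz in the Frobenius norm. Its conditional mean given $z$ is $E_\theta U_{\cos\theta}G(z)$. By (F2), it differs from this mean by $O(\Lambda\sqrt{r/k})$ in $L^r$, for $r\ge2$.

Next we use the rotation argument of Maurey and Pisier (Pisier 1986). For an independent standard normal $Z'$, the $\theta$-derivative of $G(z\cos\theta+Z'\sin\theta)$ is the inner product of $\nabla G$ with a standard normal vector independent of it. So

$$\|U_{\cos\theta}G-U_{\cos\theta_0}G\|_r\le\Lambda\sqrt r\,|\theta-\theta_0|.$$

Combining these bounds, $\|F(y)-L(z)\|_r\le c\sqrt{r/k}$, with $c$ independent of $m$. Take $r=2n$ and $K\ge2e^2c^2/\kappa^2$, and apply Markov's inequality.

(b) Each $\Xi w$ is standard normal, which gives the mean. Let $w,\tilde w$ be independent uniform unit vectors, and put $\rho=w'\tilde w$. By (F1), the second moment is at most

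$$E\,\gamma(A)^{2/(1+|\rho|)}\le(\gamma(A)+p)^2\,Ee^{2n|\rho|}.$$

Since $Ee^{\lambda\rho}\le e^{\lambda^2/2k}$, the last expectation is at most $2e^{2n^2/k}\le2p^{-2/K}$. □

**Proof of Corollary 1.** Since $\|L\|_n\le1$, both $P\{|L|>3\}$ and $E(|L|-3)^+$ are $o(p)$. Apply Theorem 1, with slack $\varepsilon/2$ and a small tolerance $\kappa$, at each point $y$ of the grid $\kappa\mathbb Z\cap[-4,4]$. With probability tending to 1, all the estimates $\hat P(y)$ are accurate.

Let $\hat x$ be the smallest grid point with $\hat P(\hat x)\le p$. It exists and is not the first grid point. Applying (3) at $\hat x$ and at $\hat x-\kappa$ gives

$$P\{L>\hat x+\kappa\}\le\frac{1+\kappa}{1-\kappa}\,p,\qquad P\{L>\hat x-2\kappa\}>\frac{1-\kappa}{1+\kappa}\,p.$$

For small $\kappa$ these inequalities give the bounds on $\hat x$.

For expected shortfall, use $\mathrm{ES}_p=\min_x\{x+E(L-x)^+/p\}$, where the minimum is attained at $x_p\in[-3,3]$ (Rockafellar and Uryasev 2002). For a grid point $x$, let $\hat E(x)=\kappa\sum_{y\ge x}\hat P(y)$. By (3) and monotonicity of the tail,

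$$(1-\kappa)E(L-x-\kappa)^+-O(\kappa p)\le\hat E(x)\le(1+\kappa)E(L-x+2\kappa)^++O(\kappa p).$$

The minimum of $x+\hat E(x)/p$ over the grid is therefore $\mathrm{ES}_p+O(\kappa)$.

Finally, let $\delta\le1/8$. An estimate meeting either guarantee is at most $1/4$ in case (i) of Theorem 2 and at least $3/8$ in case (ii). The lower bounds follow. □

## References

Arias-Castro, E., E. J. Candès, M. A. Davenport. 2013. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* **59** 472–481.

Arora, S., B. Barak, D. Steurer. 2010. Subexponential algorithms for unique games and related problems. *Proc. 51st IEEE Sympos. Foundations Comput. Sci.* 563–572.

Bai, Y., A. B. Dieker, H. Lam. 2023. Curse of dimensionality in rare-event simulation. *Proc. 2023 Winter Simulation Conf.*

Bakry, D., I. Gentil, M. Ledoux. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.

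Broadie, M., Y. Du, C. C. Moallemi. 2015. Risk estimation via regression. *Oper. Res.* **63** 1077–1097.

Chatterjee, S., P. Diaconis. 2018. The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

Chen, S., S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. 2023. Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. *Internat. Conf. Learning Representations*.

Chen, Y., S. Chewi, A. Salim, A. Wibisono. 2022. Improved analysis for a proximal algorithm for sampling. *Proc. 35th Conf. Learning Theory*. arXiv:2202.06386.

Giles, M. B., A.-L. Haji-Ali. 2019. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertainty Quantification* **7** 497–525.

Glasserman, P., P. Heidelberger, P. Shahabuddin. 2000. Variance reduction techniques for estimating value-at-risk. *Management Sci.* **46** 1349–1364.

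——, ——, ——. 2002. Portfolio value-at-risk with heavy-tailed risk factors. *Math. Finance* **12** 239–269.

——, ——, ——, T. Zajic. 1999. Multilevel splitting for estimating rare event probabilities. *Oper. Res.* **47** 585–600.

Glasserman, P., B. Yu. 2004. Simulation for American options: Regression now or regression later? *Monte Carlo and Quasi-Monte Carlo Methods 2002*. Springer, Berlin, 213–226.

Gordy, M. B., S. Juneja. 2010. Nested simulation in portfolio risk measurement. *Management Sci.* **56** 1833–1848.

Hamilton, R. S. 1993. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* **1** 113–126.

Klartag, B., O. Regev. 2011. Quantum one-way communication can be exponentially stronger than classical communication. *Proc. 43rd ACM Sympos. Theory Comput.* arXiv:1009.3640.

Li, M., H. Reimann, T. Schorlepp, G. Stadler. 2026. Beyond exponential tilting: Sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

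Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241.

Rockafellar, R. T., S. Uryasev. 2002. Conditional value-at-risk for general loss distributions. *J. Banking Finance* **26** 1443–1471.

Rothaus, O. S. 1981. Logarithmic Sobolev inequalities and the spectrum of Schrödinger operators. *J. Funct. Anal.* **42** 110–120.

von Bahr, B., C.-G. Esseen. 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

Wang, Q., A. Katsevich, S. Tong. 2026. Geometry-informed importance sampling for rare events. arXiv:2610.27442.

Zhang, K., B. M. Feng, G. Liu, S. Wang. 2022. Sample recycling for nested simulation with application in portfolio risk measurement. arXiv:2203.15929.
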